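# A Short Proof of the Score Gap for Dependent Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaffe, Fetaya, Nadler, Jiang and Kluger detect groups of dependent classifiers, without labels, by a score that sums $2\times2$ determinants of the covariance matrix. Their main guarantee is that this score is large within a group and small across groups. We give a short, self-contained proof of it. Each determinant is a determinant of the latent variables multiplied by a factor of at most one, so both bounds can be read off a $K\times K$ matrix, where $K$ is the number of groups. The proof also accounts for terms that the original argument omits, and it lowers the upper bound to its asymptotically optimal value.

## 1 Introduction

Combining the predictions of several classifiers without labeled data requires some assumption on how their errors are related. The classical one, due to Dawid and Skene [1], is that the classifiers are independent given the true label. Parisi et al. [2] showed that their covariance matrix then agrees, off the diagonal, with a matrix of rank one.

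This assumption fails when classifiers share a source of information. Jaffe et al. [3] therefore divided the classifiers into groups, each driven by one latent variable, and proposed to find the groups by clustering a score matrix. The approach was later extended to multiclass problems [4] and applied in particle physics [5]. Its main theoretical guarantee is Lemma 4 of [3], which bounds the score from below within a group and from above across groups. Throughout, we refer to the arXiv version of [3].

The only earlier proof we know is the original one. It applies the covariance formula of [2] at two levels, determines by cases which determinants vanish, and then tabulates the terms of the score by type, separately for each bound. The table for the upper bound leaves out two families of nonzero terms.

Here we work with the latent variables instead. The determinants then depend only on the groups, the ones we discard are zero on sight, and the upper bound follows from one polynomial identity. No result of [2] or [3] is assumed.

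Two ingredients are not new. The factorization in Lemma 1 is an instance of the familiar fact that correlations multiply along the paths of a latent tree, which underlies quartet methods [6, 7, 8]. Equivalent formulas appear in the appendix of [3]. Our lower bound also retains the same terms as that of [3]. Our contribution is the reduction of the whole score to the latent level, and the estimate carried out there.

Sec. 2 describes the model, Sec. 3 states the results, and Sec. 4 shows by examples how far they can be pushed. The proofs are in the appendix.

## 2 Problem Setup

**Notations.** Let $Y\in\{\pm1\}$ be the label and $f_1,\dots,f_m\in\{\pm1\}$ the predictions. The balanced accuracy of $f_i$ is
$$\pi_i=\tfrac12\big(\Pr(f_i=1\mid Y=1)+\Pr(f_i=-1\mid Y=-1)\big).$$
We write
$$v_i=2\pi_i-1,\qquad r_{ij}=\operatorname{Cov}(f_i,f_j),\qquad c^\pm_{ij}=\operatorname{Cov}(f_i,f_j\mid Y=\pm1).$$
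As in the proof in [3], conditional covariances are centered at the conditional means.

**The latent variable model.** The latent variables $\alpha_1,\dots,\alpha_K\in\{\pm1\}$ are independent given $Y$. A function $\mathbf c:[m]\to[K]$ assigns each classifier to a group. Given $Y$ and $\alpha=(\alpha_1,\dots,\alpha_K)$, any two classifiers are independent, and the law of $f_i$ depends only on $\alpha_{\mathbf c(i)}$.

We make the assumptions of [3, Lemma 4]:

1. The two classes are equally likely.
2. For each $g$, $\Pr(\alpha_g=1\mid Y=1)=\Pr(\alpha_g=-1\mid Y=-1)$. This value may vary with $g$.
3. Every group has $d=m/K$ members.
4. $v_i>\delta>0$ for all $i$.

**Problem Formulation.** For $i\ne j$, the task is to bound the score
$$s_{ij}=\sum_{k,l\notin\{i,j\}}|M_{ijkl}|,\qquad M_{ijkl}=r_{ij}r_{kl}-r_{il}r_{kj}.$$
Following the term counts in [3], we sum over ordered pairs with $k\neq l$. Appendix C shows that the same bounds hold if $k=l$ is allowed.

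## 3 Bounding the score matrix

**The covariance matrix.** Attach a number in $[-1,1]$ to each link of the model:
$$t_g=2\Pr(\alpha_g=Y)-1,\qquad a_i=\Pr(f_i=1\mid\alpha_{\mathbf c(i)}=1)-\Pr(f_i=1\mid\alpha_{\mathbf c(i)}=-1).$$
Let $T$ be the $K\times K$ matrix with $T_{gg}=1$ and $T_{gh}=t_gt_h$ for $g\ne h$.

**Lemma 1.** *For all $i\ne j$,*
$$v_i=a_it_{\mathbf c(i)},\qquad r_{ij}=a_ia_jT_{\mathbf c(i)\mathbf c(j)}.$$
*If $\mathbf c(i)=\mathbf c(j)=g$, then also $c^+_{ij}=c^-_{ij}=a_ia_j(1-t_g^2)$.*

Replacing $\alpha_g$ by $-\alpha_g$ preserves the assumptions and changes neither $Y$ nor the predictions, so we may take $t_g\ge0$. Since every $v_i$ is positive, all $t_g$ and $a_i$ then lie in $(0,1]$.

**The determinants.** Fix $i\neq j$, with groups $p=\mathbf c(i)$ and $q=\mathbf c(j)$. By Lemma 1, for distinct $i,j,k,l$,
$$M_{ijkl}=a_ia_ja_ka_l\,D_{\mathbf c(k)\mathbf c(l)},\qquad\text{where}\quad D_{gh}=\det\begin{pmatrix}T_{pq}&T_{ph}\\ T_{gq}&T_{gh}\end{pmatrix}.\tag{1}$$
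The score is thus controlled by the $K\times K$ matrix $D$, whose entries give the following bounds.

**Theorem 1.** *Under assumptions 1–4, let $i\ne j$. If $\mathbf c(i)=\mathbf c(j)$, then $c^+_{ij}=c^-_{ij}$ and*
$$s_{ij}\ \ge\ d^2(K-1)(K-2)\,\delta^2|c^\pm_{ij}|.\tag{2}$$
*If $\mathbf c(i)\ne\mathbf c(j)$, then*
$$s_{ij}\ <\ d^2(K-1).\tag{3}$$

**The original bounds.** We have $(K-1)(K-2)>K(K-3)$ for all $K$, and $K-1\le2(K-2)$ for $K\ge3$. With $d=m/K$, Theorem 1 therefore gives both inequalities of [3, Lemma 4]:
$$s_{ij}>m^2\Big(1-\frac3K\Big)\delta^2|c^\pm_{ij}|\qquad\text{if }\mathbf c(i)=\mathbf c(j)\text{ and }c^\pm_{ij}\ne0,\tag{4}$$
$$s_{ij}<\frac{2m^2}K\Big(1-\frac2K\Big)\qquad\text{if }\mathbf c(i)\ne\mathbf c(j)\text{ and }K\ge3.\tag{5}$$
The provisos $c^\pm_{ij}\neq0$ and $K\ge3$ are not written in [3], but the inequalities are false without them (Sec. 4).

**Recovering the assignment function.** Suppose that $(K-2)\delta^2|c^\pm_{ij}|\ge1$ for every pair within a group. By Theorem 1, two classifiers then share a group exactly when $s_{ij}\ge d^2(K-1)$. This is the gap that allows single-linkage clustering of the scores to recover the groups.

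## 4 Examples

In these examples each classifier equals its latent variable, so all $a_i=1$. In the last two, $\mathbf c(i)=1$ and $\mathbf c(j)=2$, and the scores are computed from (1) and the entries of $D$ in Appendix B.

**The degenerate cases.** If every $\alpha_g$ equals $Y$, then $s_{ij}=c^\pm_{ij}=0$, and (4) would read $0>0$. If $K=2$, then (5) would read $s_{ij}<0$. Theorem 1 holds in both cases.

**The omitted terms.** For $i,j$ in different groups, the argument in [3] keeps only terms in which exactly one of $k,l$ shares a group with $i$ or $j$. It misses the terms with $k,l$ together in a third group, and those with $\mathbf c(k)=\mathbf c(j)$ and $\mathbf c(l)=\mathbf c(i)$. Take $t_1=t_2=1$ and $t_g=t\in(0,1)$ for $g\ge3$. Every term kept in [3] vanishes, yet $s_{ij}=(K-2)d(d-1)(1-t^2)$.

**Sharpness.** Take $t_1=x>\delta$ and $t_g=1$ for $g\ge2$. Then
$$s_{ij}=(1-x^2)\big[(d-1)^2+(K-2)d(d-1)\big].$$
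The ratio of this score to $d^2(K-1)$ tends to one as $d\to\infty$ and $x,\delta\to0$. Hence $K-1$ in (3) cannot be replaced by a smaller number depending only on $K$.

## Appendix A. Proof of Lemma 1

By the definitions of $a_i$ and $t_g$,
$$\mathbb E[f_i\mid Y,\alpha]=\text{const}+a_i\alpha_{\mathbf c(i)},\qquad \mathbb E[\alpha_g\mid Y]=t_gY.$$
Since $v_i$ is the coefficient of $Y$ in $\mathbb E[f_i\mid Y]$, we get $v_i=a_it_{\mathbf c(i)}$.

The predictions $f_i,f_j$ are independent given $(Y,\alpha)$. Their covariance, with or without conditioning on $Y$, therefore equals that of $a_i\alpha_{\mathbf c(i)}$ and $a_j\alpha_{\mathbf c(j)}$. Finally, $\mathbb E[\alpha_g]=0$, $\mathbb E[\alpha_g\alpha_h]=T_{gh}$ and $\operatorname{Var}(\alpha_g\mid Y)=1-t_g^2$. $\square$

## Appendix B. Proof of Theorem 1

**Same group.** Let $p=q=1$. There are $d^2(K-1)(K-2)$ pairs $(k,l)$ for which the groups $1$, $g=\mathbf c(k)$ and $h=\mathbf c(l)$ are distinct. For these, $D_{gh}=(1-t_1^2)t_gt_h$. By (1) and Lemma 1, $|M_{ijkl}|=|c^\pm_{ij}|v_kv_l\ge\delta^2|c^\pm_{ij}|$, which gives (2).

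**Different groups.** Let $p=1$, $q=2$, $x=t_1$ and $y=t_2$. The determinant $D_{gh}$ has two equal rows if $g=1$, and two equal columns if $h=2$. For distinct $g,h\ge3$, both of its products equal $xyt_gt_h$. The only entries left are $|D_{21}|=1-x^2y^2<1$ and three for each $g\ge3$. With $z=t_g$, these satisfy
$$\begin{aligned}|D_{gg}|+|D_{g1}|+|D_{2g}|&=xy(1-z^2)+yz(1-x^2)+zx(1-y^2)\\&=1-(1-xy)(1-yz)(1-zx)-(xyz)^2\ \le\ 1.\end{aligned}\tag{6}$$
In the score, each entry of $D$ occurs at most $d^2$ times, with a factor $a_ia_ja_ka_l\le1$. Hence
$$s_{ij}\le d^2\sum_{g,h}|D_{gh}|<d^2\big(1+(K-2)\big).\qquad\square$$

## Appendix C. Additional results

Theorem 1 remains true if the score also includes the terms with $k=l$. For (2) this is immediate, since the new terms are nonnegative. For (3), keep the notation of Appendix B.

All covariances $r_{kl}$ lie in $[0,1]$, so every term is at most one. Among pairs $(k,l)$ inside the union of groups 1 and 2, only the $2(d-1)$ diagonal pairs and the $(d-1)^2$ pairs belonging to $D_{21}$ can contribute. Their total is at most $d^2-1$.

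Now fix $k$ in a group $g\ge3$, and this time put $z=v_k=a_kt_g\le t_g$. We have $M_{ijkk}=v_iv_j(r_{kk}-z^2)$, where $z^2=\operatorname{Var}(\mathbb E[f_k\mid Y])\le r_{kk}\le1$. Together with (1), this gives, for $l\notin\{i,j\}$,
$$\begin{aligned}|M_{ijkl}|&\le xy(1-z^2)&&\text{if }\mathbf c(l)=g,\text{ including }l=k,\\ |M_{ijkl}|&\le yz(1-x^2)&&\text{if }\mathbf c(l)=1,\\ |M_{ijlk}|&\le zx(1-y^2)&&\text{if }\mathbf c(l)=2.\end{aligned}$$
By the identity in (6), these terms sum to at most $d$. As $k$ runs over its $d(K-2)$ values, they cover all remaining nonzero terms. Thus $s_{ij}\le d^2-1+d^2(K-2)<d^2(K-1)$. $\square$
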